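# A SHORT FIRST-ORDER PROOF OF THE FULL-SPECTRUM CONVERGENCE BOUND IN THE NTK REGIME

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When the initial residual of a wide network is aligned with its neural tangent kernel (NTK) $K$, the training loss of gradient descent follows the curve $\mathrm{tr}[(I-\eta K)^{2t}K]$. The existing proof of this recent theorem combines a Hessian bound for deep networks, a global convergence theorem, and a second-order perturbation analysis. We give a self-contained proof that uses none of the three. One forward and one backward pass show that the Jacobian is stable near initialization. One induction then shows that the residual follows its linear approximation with a geometrically decaying error. The only outside inputs are two Gaussian tail bounds. We recover both sides of the bound, at all times, under the original width and step-size conditions.

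## 1 INTRODUCTION

The neural tangent kernel (Jacot et al., 2018) reduces the training of a wide network to an almost linear recursion. Classical guarantees keep only the slowest mode of this recursion, so their rates are set by the smallest eigenvalue $\lambda_{\min}$ (Du et al., 2019; Liu et al., 2022). Anonymous (2026) observed that, on real data, the squared component of the initial residual along an NTK eigenvector is roughly proportional to the eigenvalue. Their main result, Theorem 5.4, turns this scaling law into matching upper and lower bounds on the loss. The theorem also appears in Marreddy & Liu (2026).

Its proof has three layers. The Hessian bound of Liu et al. (2020), obtained from estimates on third-order tensors, makes the network nearly linear in a ball. The Polyak–Łojasiewicz (PL) theory of Liu et al. (2022) shows that gradient descent converges inside that ball. A further lemma then bounds the kernel drift and the Taylor remainder and sums their effects along the trajectory.

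In this paper, we prove the theorem directly from the definition of the network, using first derivatives only.

**Theorem 1.1** (Informal version of Theorem 4.3)**.** *Under the scaling law, with $q=1-\eta\lambda_{\min}/2$, a sufficiently wide network satisfies, for all $t$,*

$$\frac{c-\delta}{2}\mathrm{tr}[(I-\eta K)^{2t}K]-\frac{\varepsilon}{2}q^{2t}\le\mathcal L(\mathbf w_t)\le\frac{c+\delta}{2}\mathrm{tr}[(I-\eta K)^{2t}K]+\frac{\varepsilon}{2}q^{2t}.\tag{1}$$

Replacing $q^{2t}$ by $1$ gives the original statement.

**Summary of Contributions.**

- We replace both the convergence theorem and the perturbation lemma by one short induction (Lemma 4.1).
- We replace the Hessian bound by a weaker first-order estimate, which we prove in full (Lemma 3.1).
- The shorter argument also gives more. The additive error decays, the exponents in the required width do not grow with depth, and smoothness of the loss is needed only near initialization.

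### 1.1 Related Work

**Comparison with linearized dynamics:** Lee et al. (2019) and Chizat et al. (2019) first establish convergence and then compare the trajectory with its linearization. Anonymous (2026) follows the same order. Arora et al. (2019) give a spectral description of the residual for two-layer ReLU networks. Closest to Lemma 4.1 are the coupling arguments of Oymak et al. (2019), over a finite horizon, and Heckel & Soltanolkotabi (2020), over the whole run. They compare both the residuals and the parameters of the two problems by induction, and the idea of carrying the comparison error through an induction is theirs. Our simplification is to choose an error bound that reproduces itself in one step, which removes the linearized parameters and any separate convergence argument. We use the averaged Jacobian of Oymak & Soltanolkotabi (2019).

**Near-linearity of wide networks:** Estimates of the type in Lemma 3.1 are known. Du et al. (2019) and Lee et al. (2019) use layerwise perturbation bounds. Liu et al. (2020) identified the small $\infty$-norm of the back-propagated vectors as the cause of near-linearity, and Banerjee et al. (2023) improved the dependence on the radius. Conditioning on the hidden layers to exploit a Gaussian output layer is also standard (e.g., Allen-Zhu et al., 2019). We combine these ideas. The proof is short because it compares each point only with the initialization, so the $\infty$-norm is needed at that one point.

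## 2 Preliminaries

Let $\{(\mathbf x_i,y_i)\}_{i=1}^n\subset\mathbb R^d\times\mathbb R$ be a dataset with $\|\mathbf x_i\|\le B$. The fully-connected network with $L$ hidden layers of width $m$ is

$$\mathbf a_0=\mathbf x,\qquad \mathbf z_l=W_l\mathbf a_{l-1},\qquad \mathbf a_l=\frac{\sigma(\mathbf z_l)}{\sqrt m}\quad(l\in[L]),\qquad f(\mathbf w;\mathbf x)=\mathbf u^\top\mathbf a_L.\tag{2}$$

The parameters are $\mathbf w=(W_1,\dots,W_L,\mathbf u)$, and $\mathbf w_0$ has i.i.d. $\mathcal N(0,1)$ entries. Both $\sigma$ and $\sigma'$ are Lipschitz. This is the setting of Liu et al. (2020, Theorem 3.2), on which the original proof rests, with any input normalization absorbed into $\mathbf x$.

We write $\|\cdot\|$ for the Euclidean norm of vectors, including $\mathbf w$, and the spectral norm of matrices. The constants $C,C_0,C_1$ and those in $O(\cdot)$ depend only on $L$, $\sigma$ and $B$.

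Let $\mathbf f(\mathbf w)\in\mathbb R^n$ collect the outputs on the data, and let $J(\mathbf w)$ be its Jacobian. Gradient descent on $\mathcal L(\mathbf w)=\frac12\|\mathbf f(\mathbf w)-\mathbf y\|^2$ reads

$$\mathbf w_{t+1}=\mathbf w_t-\eta J_t^\top\mathbf r_t,\qquad J_t\triangleq J(\mathbf w_t),\qquad \mathbf r_t\triangleq\mathbf f(\mathbf w_t)-\mathbf y.\tag{3}$$

The NTK matrix at initialization is $K=J_0J_0^\top$, with eigenvalues $\lambda_i$ and orthonormal eigenvectors $\mathbf v_i$. We abbreviate

$$\lambda\triangleq\lambda_{\min}>0,\qquad \mathcal L_0\triangleq\mathcal L(\mathbf w_0),\qquad A\triangleq I-\eta K,\qquad q\triangleq1-\eta\lambda/2.$$

Fix a failure probability $\nu\in(0,1)$ and put $\Lambda\triangleq\log(3nmL/\nu)\ge1$. We use two standard tail bounds. If $G$ is an $m\times k$ matrix of i.i.d. $\mathcal N(0,1)$ entries with $k\le m$, and $\xi$ is a centered Gaussian with standard deviation at most $\tau$, then

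$$\mathbb P(\|G\|>3\sqrt m)\le2e^{-m/2},\qquad \mathbb P(|\xi|>\tau\sqrt{2\Lambda})\le2e^{-\Lambda}.\tag{4}$$

For the first, see Vershynin (2012, Corollary 5.35).

## 3 Stability of the Jacobian near Initialization

In this section, we isolate the only property of the architecture that the proof needs.

**Network with one hidden layer.** Here $\nabla_{W_1}f=\big(\sigma'(W_1\mathbf x)\odot\mathbf u/\sqrt m\big)\mathbf x^\top$. Moving $W_1$ a distance $s$ from initialization moves $\sigma'(W_1\mathbf x)$ by $O(s)$. This change is multiplied coordinatewise by $\mathbf u/\sqrt m$, whose initial entries are $O(\sqrt{\Lambda/m})$ with high probability. So this part of the gradient moves by only $O(s\sqrt{\Lambda/m})$.

**Network with several hidden layers.** Every back-propagated vector is linear in $\mathbf u$. At initialization it is therefore Gaussian given the hidden weights, and the same estimate applies in each layer.

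**Lemma 3.1.** *There is $C_0\ge1$ such that, with probability at least $1-\nu-2(n+L)e^{-m/2}$, for all $i\in[n]$ and all $\mathbf w$ with $\|\mathbf w-\mathbf w_0\|\le\sqrt m$,*

$$\|\nabla f(\mathbf w;\mathbf x_i)\|\le C_0,\qquad \|\nabla f(\mathbf w;\mathbf x_i)-\nabla f(\mathbf w_0;\mathbf x_i)\|\le C_0\sqrt{\Lambda/m}\,\|\mathbf w-\mathbf w_0\|.\tag{5}$$

See Appendix A.1 for the proof.

## 4 A Direct Convergence Proof for Wide Neural Networks

We now turn to the dynamics. We first treat a general model with a stable Jacobian, and then apply the scaling law.

### 4.1 A Separate Convergence Theory Is Not Needed

To bound the error $\mathbf r_t-A^t\mathbf r_0$, one must know that the iterates stay near $\mathbf w_0$. An error bound that is constant in time does not make the step lengths summable. The original proof therefore imports this information from a convergence theorem.

Our **key observation** is that a stronger error bound is easier to prove. If the error is of order $q^t$, then so is $\mathbf r_t$. The steps then have a geometric sum, and the iterates stay near $\mathbf w_0$. Moreover, $A$ contracts the old error by $1-\eta\lambda$, while the bound shrinks only by $1-\eta\lambda/2$. The gap between these factors absorbs the new error.

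**Lemma 4.1.** *Let $\mathbf f$ be any continuously differentiable model. Let $\theta\in(0,1]$, $\|K\|\le2\beta$ and $0<\eta\le1/(2\beta)$. Suppose that*

$$\|J(\mathbf w)-J_0\|\le\frac{\theta\lambda}{16\sqrt\beta}\qquad\text{whenever}\qquad\|\mathbf w-\mathbf w_0\|\le\rho\triangleq\frac{8\sqrt\beta\,\|\mathbf r_0\|}{\lambda}.\tag{6}$$

*Then, for all $t\ge0$,*

$$\|\mathbf r_t-A^t\mathbf r_0\|\le\theta q^t\|\mathbf r_0\|\qquad\text{and}\qquad\|\mathbf w_t-\mathbf w_0\|\le(1-q^t)\rho.\tag{7}$$

See Appendix A.3 for the proof.

### 4.2 The scaling law gives the trace bound

**Condition 4.2** (Scaling law; Anonymous, 2026)**.** For some constants $c>\delta>0$,

$$(c-\delta)\lambda_i\le\langle\mathbf v_i,\mathbf r_0\rangle^2\le(c+\delta)\lambda_i,\qquad\forall i\in[n].\tag{8}$$

As in the original theorem, we take $\mathcal L_0\ge1$ and assume that $\nabla\mathcal L$ is $\beta$-Lipschitz with $\beta\ge1$. We need this Lipschitz bound only in some neighborhood of $\mathbf w_0$.

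**Theorem 4.3.** *There is a constant $C$ such that the following holds for the network (2) with probability at least $1-\nu-2(n+L)e^{-m/2}$. If Condition 4.2 holds, $\varepsilon\in(0,1)$, $0<\eta\le1/(2\beta)$, and*

$$m\ge C\Lambda\,\frac{nR^{6L+2}}{\lambda^2\varepsilon^2}\qquad\text{with}\qquad R=\frac{8\beta\sqrt{\mathcal L_0}}{\lambda},\tag{9}$$

*then Eq. (1) holds for all $t\ge0$.*

*Proof.* See Appendix A.2. □

*Remark 4.4.* This contains Theorem 5.4 of Anonymous (2026). Eq. (9) is its width condition with the logarithm written out, and $C$ hides no dependence on $\beta$ or $\mathcal L_0$. Its step-size condition $\eta\le1/(2\beta+\beta_f\sqrt{2\mathcal L_0})$ implies ours, and its smoothness constant $\beta_f$ for the network is not needed. The probability over initialization is implicit there, entering through the Hessian bound.

*Remark 4.5.* The proof uses Eq. (9) only through its consequence $m\ge C_1\Lambda\, nR^2\mathcal L_0^2/(\lambda^2\varepsilon^2)$. This smaller width therefore suffices at every depth.

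## 5 Conclusion and Discussion

The full-spectrum bound follows from two elementary facts. The Jacobian of a wide network stays close to its initial value, and a geometric bound on the linearization error is preserved by each gradient step. Convergence is a consequence of this bound, so neither PL theory nor second derivatives are required.

**Limitation.** Like the original theorem, ours assumes the scaling law, requires a smooth activation, and needs a width polynomial in $1/\lambda_{\min}$. We have not optimized the constants, which grow with depth.

## A OMITTED PROOFS

### A.1 Proof of Lemma 3.1

A superscript $0$ denotes the value at $\mathbf w_0$, and $\Delta X\triangleq X-X^0$. With $D_l=\mathrm{diag}(\sigma'(\mathbf z_l))$, back-propagation gives

$$\mathbf b_L=\frac{\mathbf u}{\sqrt m},\quad \mathbf g_l=D_l\mathbf b_l,\quad \mathbf b_{l-1}=\frac{W_l^\top\mathbf g_l}{\sqrt m}\ \ (l\ge2),\qquad \nabla_{W_l}f=\mathbf g_l\mathbf a_{l-1}^\top,\quad\nabla_{\mathbf u}f=\mathbf a_L.\tag{10}$$

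**Initialization.** By Eq. (4), except with probability $2(n+L)e^{-m/2}$,

$$\|W_1^0\mathbf x_i\|\le3B\sqrt m\ \ (i\in[n]),\qquad\|W_l^0\|\le3\sqrt m\ \ (l\ge2),\qquad\|\mathbf u^0\|\le3\sqrt m.\tag{11}$$

For each input, $\mathbf b_l^0=M_l\mathbf u^0/\sqrt m$, where $M_l$ is the product of the matrices $(W_k^0)^\top D_k^0/\sqrt m$ over $k=l+1,\dots,L$. Given the hidden weights, each entry of $M_l\mathbf u^0$ is a centered Gaussian with standard deviation at most $\|M_l\|$. Also $\|M_l\|=O(1)$ under Eq. (11). A union bound over the $nmL$ entries shows that, except with further probability $\nu$, all inputs and layers satisfy

$$\|\mathbf b_l^0\|_\infty=O(\sqrt{\Lambda/m}).\tag{12}$$

The rest is deterministic. Fix an input and let $s=\|\mathbf w-\mathbf w_0\|\le\sqrt m$. Since $\|\Delta W_l\|,\|\Delta\mathbf u\|\le s$, Eq. (11) holds at $\mathbf w$ with $4$ in place of $3$. Using $\|\mathbf a_l\|\le|\sigma(0)|+O(\|\mathbf z_l\|/\sqrt m)$ and $\|D_l\|=O(1)$ in the recursions (2) and (10), we see that all $\mathbf a_l,\mathbf b_l,\mathbf g_l$ have norm $O(1)$. This proves the first bound in Eq. (5).

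**Forward pass.** We have $\Delta\mathbf a_0=0$ and

$$\Delta\mathbf z_l=(\Delta W_l)\mathbf a_{l-1}+W_l^0\Delta\mathbf a_{l-1},\qquad\|\Delta\mathbf a_l\|=O(\|\Delta\mathbf z_l\|/\sqrt m).$$

By induction on $l$, $\|\Delta\mathbf z_l\|=O(s)$ and $\|\Delta\mathbf a_l\|=O(s/\sqrt m)$.

**Backward pass.** We have $\|\Delta\mathbf b_L\|\le s/\sqrt m$ and

$$\Delta\mathbf g_l=D_l\Delta\mathbf b_l+(\Delta D_l)\mathbf b_l^0,\qquad\Delta\mathbf b_{l-1}=\frac{(\Delta W_l)^\top\mathbf g_l+(W_l^0)^\top\Delta\mathbf g_l}{\sqrt m}.$$

Since $\sigma'$ is Lipschitz, Eq. (12) gives

$$\|(\Delta D_l)\mathbf b_l^0\|=O(\|\Delta\mathbf z_l\|\,\|\mathbf b_l^0\|_\infty)=O(s\sqrt{\Lambda/m}).$$

By downward induction, $\|\Delta\mathbf b_l\|$ and $\|\Delta\mathbf g_l\|$ are $O(s\sqrt{\Lambda/m})$.

The $L+1$ blocks of the gradient change by $(\Delta\mathbf g_l)\mathbf a_{l-1}^\top+\mathbf g_l^0(\Delta\mathbf a_{l-1})^\top$ and by $\Delta\mathbf a_L$. Each has Frobenius norm $O(s\sqrt{\Lambda/m})$, which proves the second bound. □

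### A.2 Proof of Theorem 4.3

We work on the event of Lemma 3.1 and apply Lemma 4.1 with $\theta=\varepsilon/(6\mathcal L_0)$. Its radius is $\rho=R\sqrt{2/\beta}$. Bounding the spectral norm by the Frobenius norm, Eq. (5) gives

$$\|J(\mathbf w)-J_0\|\le\kappa\|\mathbf w-\mathbf w_0\|\quad\text{for }\|\mathbf w-\mathbf w_0\|\le\sqrt m,\qquad\kappa\triangleq C_0\sqrt{n\Lambda/m}.\tag{13}$$

**Checking Eq. (6).** We have $\lambda\le K_{11}\le C_0^2$, so $1\le\sqrt{\mathcal L_0}\le C_0^2R$ and hence $\mathcal L_0^2\le(C_0^2R)^{6L}$. For $C$ large enough, Eq. (9) therefore implies $m\ge C_1\Lambda\, nR^2\mathcal L_0^2/(\lambda^2\varepsilon^2)$ with $C_1=2\cdot96^2C_0^{10}$. Equivalently,

$$\kappa\rho\le\frac{\theta\lambda}{16\,C_0^4\sqrt\beta}.\tag{14}$$

In particular $\rho/\sqrt m\le\kappa\rho\le1$. So Eq. (13) applies on the ball of radius $\rho$, and Eq. (6) follows.

**Checking $\|K\|\le2\beta$.** For $\mathbf w=\mathbf w_0+\mathbf h$ with $\mathbf h\to0$,

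$$\nabla\mathcal L(\mathbf w)-\nabla\mathcal L(\mathbf w_0)=J_0^\top J_0\mathbf h+(J(\mathbf w)-J_0)^\top\mathbf r_0+o(\|\mathbf h\|).$$

Thus $\|K\|=\|J_0^\top J_0\|\le\beta+\kappa\|\mathbf r_0\|$. By Eq. (14), $\kappa\|\mathbf r_0\|=\kappa\rho\lambda/(8\sqrt\beta)\le1\le\beta$.

**Bounding the loss.** Lemma 4.1 now applies. Since $\|A^t\mathbf r_0\|\le q^t\|\mathbf r_0\|$, it gives $\|\mathbf r_t\|\le2q^t\|\mathbf r_0\|$ and

$$\Big|\mathcal L(\mathbf w_t)-\tfrac12\|A^t\mathbf r_0\|^2\Big|\le\tfrac12\|\mathbf r_t-A^t\mathbf r_0\|\big(\|\mathbf r_t\|+\|A^t\mathbf r_0\|\big)\le3\theta\mathcal L_0q^{2t}=\frac\varepsilon2q^{2t}.$$

By Condition 4.2, $\|A^t\mathbf r_0\|^2=\sum_i(1-\eta\lambda_i)^{2t}\langle\mathbf v_i,\mathbf r_0\rangle^2$ lies between $(c-\delta)\mathrm{tr}[A^{2t}K]$ and $(c+\delta)\mathrm{tr}[A^{2t}K]$. This proves Eq. (1). □

### A.3 Proof of Lemma 4.1

The hypotheses give $\|A\|=1-\eta\lambda\le q$. Since $\lambda\le2\beta$, they also give $\|J(\mathbf w)\|\le\sqrt{2\beta}+\sqrt\beta/8\le2\sqrt\beta$ on the ball of radius $\rho$ around $\mathbf w_0$.

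Put $\mathbf e_t=\mathbf r_t-A^t\mathbf r_0$. Eq. (7) is trivial at $t=0$, so assume it at time $t$. Then $\|\mathbf r_t\|\le\|A^t\mathbf r_0\|+\|\mathbf e_t\|\le2q^t\|\mathbf r_0\|$, and

$$\|\mathbf w_{t+1}-\mathbf w_t\|\le4\eta\sqrt\beta\,q^t\|\mathbf r_0\|=(q^t-q^{t+1})\rho.$$

This gives the second inequality at time $t+1$.

The segment from $\mathbf w_t$ to $\mathbf w_{t+1}$ therefore lies in the ball. Let $\bar J$ be the average of $J$ over this segment. The fundamental theorem of calculus gives $\mathbf r_{t+1}=\mathbf r_t-\eta\bar JJ_t^\top\mathbf r_t$, that is,

$$\mathbf e_{t+1}=A\mathbf e_t+\eta\big[(J_0-\bar J)J_t^\top+J_0(J_0-J_t)^\top\big]\mathbf r_t.$$

By Eq. (6), the bracket has norm at most $2\cdot2\sqrt\beta\cdot\theta\lambda/(16\sqrt\beta)=\theta\lambda/4$. Hence

$$\|\mathbf e_{t+1}\|\le(1-\eta\lambda)\,\theta q^t\|\mathbf r_0\|+\frac{\eta\lambda}{2}\,\theta q^t\|\mathbf r_0\|=\theta q^{t+1}\|\mathbf r_0\|.\qquad\square$$
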